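# Faber Filter Diagonalization and the Asymptotically Optimal Precision of Spectral Analysis for Undamped and Damped Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prolate Filter Diagonalization estimates the frequencies of a signal in a band $(-W,W)$ from an observation of length $4T$. Its known guarantees require positive amplitudes and real frequencies. They also involve a moment of the out-of-band spectrum and the conditioning of a Gram matrix. We replace the prolates by Faber functions and obtain a closed-form guarantee that allows complex amplitudes and damping. The out-of-band spectrum enters only through its total variation.

We assume exact data and a known number $m$ of frequencies in the band. Suppose that $m=o(WT)$, that the frequencies stay in a compact part of the band, that the total amplitude is bounded, and that no amplitude or product of gaps is exponentially small. Then we determine the optimal worst-case error as $T\to\infty$, including its leading constant. The matching lower bounds hold for undamped signals with positive amplitudes and for strictly damped frequencies. A weaker guarantee holds for all $m$ and $T$ under an explicit resolution condition.

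## 1 Spectral Analysis in a Band with Finite Time Access

### 1.1 Introduction

A spectroscopic signal usually contains far more frequencies than one can afford to determine. Filter Diagonalization therefore selects a band and suppresses the rest of the spectrum. With a finite observation time the suppression is never complete, and the remaining background limits the precision.

This paper determines that limit and gives a protocol that attains it asymptotically. The protocol also covers two features of measured signals that an autocorrelation function of a Hermitian system lacks: phases in the amplitudes and decay in time.

### 1.2 Related Work

Filter Diagonalization was developed as a signal processing method by Wall and Neuhauser [1] and by Mandelshtam and Taylor [2]. Our starting point is Stroschein's guarantee for Prolate Filter Diagonalization (PFD) [3, Section 5.1.3].

That theorem considers a signal $C$ on $[-2T,2T]$ with positive amplitudes, $m$ real frequencies $\omega_k$ in the band, and a discrete out-of-band spectral measure $\nu$. It places the error of the $k$-th estimate in an interval of length

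$$\Lambda_k=\frac{\tilde\varepsilon_M\int|\omega-\omega_k|\,d\nu(\omega)}{\lambda_m(\mathbf V_M^2)-\tilde\varepsilon_M C(0)}. \tag{1}$$

Here $P_0,\dots,P_{M-1}$ are the Fourier transforms of the prolate filters, and $\mathbf V_M^2$ is their Gram matrix with respect to the spectral measure of $C$. The number $\tilde\varepsilon_M$ is an upper bound for $\sum_l\sup_{|\omega|\ge W}|P_l(\omega)|^2$.

The most recent version known to us is [4, Theorem II.1], which builds on [5]. It has the same form and admits continuous backgrounds. The perspective article [6] remarks, without stating a bound, that the scheme extends to complex amplitudes. Deterministic bounds for damped signals, such as [7], treat finite sums of exponentials with additive noise.

Several of our tools come from earlier work.

- For undamped signals, our basic filter is that of van der Maas [8].
- Lemma 1 adapts the representation of Faber polynomials used by Kövari and Pommerenke [9].
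- Ellacott [10] combined the Faber transform with Hankel singular vectors for rational approximation. Adamjan–Arov–Krein theory [11, 12] has been applied to exponential sums in [13, 14].
- Miña-Díaz, Rubin and Wennman [15] use weighted Faber polynomials to remove the effect of corners.
- The factor $2$ between slits and solid regions is familiar from Widom [16]. Gonchar [17] studied the attraction of Padé poles to poles off a cut, which is the analogous question for moments.
- The lower bound uses the two-signal argument of optimal recovery [18].

### 1.3 Result Highlights

We center the band at zero and consider signals

$$C(t)=\sum_{j=1}^m a_je^{i\omega_jt}+\int_K e^{i\omega t}\,d\nu(\omega). \tag{2}$$

The amplitudes $a_j$ are nonzero complex numbers, and the $\omega_j$ are distinct points of the band $B$. The background $\nu$ is a finite complex measure on $K$, with total variation $\|\nu\|$. We treat two models.

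| Model | Band $B$ | Background region $K$ | Observation interval $I$ | $\chi$ |
|---|---|---|---|---|
| (U) undamped | $(-W,W)$ | $\mathbb R\setminus B$ | $[-2T,2T]$ | $2$ |
| (D) damped | $(-W,W)+i[0,\infty)$ | $\{\operatorname{Im}\omega\ge0\}\setminus B$ | $[0,4T]$ | $1$ |

Model (U) contains the positive signals of [3, 4]. Put $L=4T$, $b=2W/\pi$, $\Omega=\mathbb C\setminus K$ and $\mathbb H=\{\operatorname{Re}\zeta>0\}$. A conformal map of $\mathbb H$ onto $i\Omega$ is given by

$$\psi(\zeta)=\zeta-\frac{W^2}{4\zeta}\quad\text{in (U)},\qquad \psi(\zeta)=\sqrt{\zeta^2+b^2}-b\operatorname{arsinh}\frac b\zeta\quad\text{in (D)}.$$

We write

$$\zeta_\omega=\psi^{-1}(i\omega),\qquad \zeta_j=\zeta_{\omega_j},\qquad x_j=\operatorname{Re}\zeta_j,\qquad \rho_{jk}=\left|\frac{\zeta_j-\zeta_k}{\zeta_j+\overline{\zeta_k}}\right|.$$

For backgrounds with $\|\nu\|\le N$, the precision is governed by

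$$\mathcal E_k=\frac{2\chi N}{|a_k|}\,x_k\,|\psi'(\zeta_k)|\,e^{-Lx_k}\prod_{j\ne k}\rho_{jk}^{-2}. \tag{3}$$

In (U) we have $\zeta_\omega=\frac12(\sqrt{W^2-\omega^2}+i\omega)$. With $\omega_j=W\sin\vartheta_j$, formula (3) becomes

$$\mathcal E_k=\frac{4N(W^2-\omega_k^2)}{W|a_k|}\;e^{-2T\sqrt{W^2-\omega_k^2}}\;\prod_{j\ne k}\frac{\cos^2\frac{\vartheta_j+\vartheta_k}2}{\sin^2\frac{\vartheta_j-\vartheta_k}2}. \tag{4}$$

**Definition 1.** Fix $W$, and let $m$, $a_j$ and $\omega_j$ depend on $T\to\infty$. The family is *regular* if the $\omega_j$ stay in a fixed compact subset of $B$ and

$$m=o(T),\qquad \sum_j|a_j|=O(1),\qquad \min_k\,|a_k|\prod_{j\ne k}\rho_{jk}\ge e^{-o(T)}.$$

Every fixed configuration is regular. So are $m=o(T)$ equally spaced frequencies that fill a fixed compact subinterval of $(-W,W)$ and have amplitudes $1/m$, since their products are at least $e^{-O(m)}$.

**Theorem 1.** *Fix $W,N>0$ and a regular family in model (U) or (D).*

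*(a) Run Algorithm 1 on exact data, with the correct $m$ and fixed parameters $\Delta,\epsilon,\eta$. Its output can be labelled so that, as $T\to\infty$,*

$$|\hat\omega_k-\omega_k|\le\begin{cases}(1+o(1))\,\mathcal E_k&\text{in (U)},\\ (1+O(\eta)+o(1))\,\mathcal E_k&\text{in (D)}.\end{cases}$$

*This holds uniformly in $k$ and over all backgrounds with $\|\nu\|\le N$. The parameter $\eta>0$ may be chosen arbitrarily small.*

*(b) In (U), assume that all $a_j$ are positive. In (D), assume that the $\operatorname{Im}\omega_j$ are bounded away from zero. Let $0<\theta<1$. For all large $T$ and every $k$, there are two signals of the form (2) that agree on $I$ and have these properties:*

- *Both have backgrounds of total variation at most $N$ and in-band amplitudes $(1+o(1))a_j$.*
- *Their in-band frequencies are $\omega_j$ and $\omega_j'$ respectively, and all $\omega_j'-\omega_j$ are exponentially small in $T$.*
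- *$|\omega_k'-\omega_k|\ge2\theta\,\mathcal E_k$.*

*In (U), both backgrounds are positive and discrete, without a finite accumulation point.*

By part (b), every method misses the $k$-th frequency by at least $\theta\mathcal E_k$ on one of the two signals. Hence $\mathcal E_k$ is the optimal worst-case error, including its constant. Three consequences follow.

1. For undamped signals, the best possible guarantee for positive amplitudes also holds for complex amplitudes.
2. Each frequency has its own exponent. The bound (1) cannot decay faster than the rate of the frequency closest to the band edge (Section 6.1).
3. Damping of the background changes the exponent. For $m=1$ and $\omega_1=0$, formula (3) gives

$$\mathcal E_1=4\,\frac{NW}{|a_1|}\,e^{-2WT}\ \text{ in (U)},\qquad \mathcal E_1=(1.527\ldots)\,\frac{NW}{|a_1|}\,e^{-(1.687\ldots)WT}\ \text{ in (D)}.$$

The numbers in (D) come from the zero of $\psi$ at $(0.66274\ldots)\,b$.

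### 1.4 Overview of the Detailed Exposition

Section 2 introduces a transform under which the in-band frequencies grow exponentially while the background stays bounded. It also states the protocol. Section 3 proves a nonasymptotic guarantee for the first stage of the protocol. Sections 4 and 5 prove parts (a) and (b) of Theorem 1. Section 6 compares the result with PFD and lists its limitations.

## 2 Method Development: The Faber Transform of a Signal

In Sections 2–4 the signal is observed on $[0,L]$. In (U) we arrange this by replacing $C(t)$ with $C(t-2T)$, which changes neither $|a_j|$ nor $\|\nu\|$. We write $\alpha=\sum_ja_j\delta_{\omega_j}+\nu$, so that $\|\alpha\|=\sum_j|a_j|+\|\nu\|$.

### 2.1 Preliminaries

In (D), $\psi$ is the Schwarz–Christoffel map with $\psi'(\zeta)=\sqrt{1+b^2/\zeta^2}$. It sends $i(0,b]$ onto the ray $iW+(-\infty,0]$ and $i[b,\infty)$ onto $i[W,\infty)$, and it commutes with conjugation. Thus the four components of $i\mathbb R\setminus\{0,\pm ib\}$ are mapped onto four rays. Near zero, $\psi(\zeta)=b\log\zeta+O(1)$.

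In both models, $\psi(\zeta)-\zeta$ extends holomorphically to $|\zeta|>b$ and vanishes at infinity.

**Fact 1.** *For $\omega\in B$ we have $|\zeta_\omega|<W$.*

*Proof.* In (U), $|\zeta_\omega|=W/2$. In (D), we have $\operatorname{Re}\psi'>0$ and $\operatorname{Im}\psi'(\zeta)\operatorname{Im}\zeta\le0$ on $\mathbb H$. So $\operatorname{Re}\psi(x+iy)$ increases strictly with $x$ and does not decrease with $|y|$. It vanishes for $x=0$, $|y|\ge b$, and $\psi(b)=b(\sqrt2-\operatorname{arsinh}1)>0$. Since $\operatorname{Re}\psi(\zeta_\omega)\le0$, we obtain $|\zeta_\omega|<\sqrt2\,b<W$. ∎

**Fact 2.** *Let $g$ be holomorphic on $\mathbb H$. Suppose $\operatorname{Im}g$ is bounded and has boundary values $U(s)$ at $is$ that are of bounded variation. Then*

$$g'(\zeta)=\frac1\pi\int_{\mathbb R}\frac{dU(s)}{\zeta-is}.$$

*Proof.* The functions $\operatorname{Im}g$ and $\frac1\pi\int\arg(\zeta-is)\,dU(s)$ are bounded and harmonic. Their boundary values differ by a constant almost everywhere, so the functions differ by a constant. Differentiation gives the formula. ∎

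### 2.2 From Frequencies to Growing Exponentials

Define the kernel

$$\kappa(\tau,t)=\frac1{2\pi i}\oint_{|\xi|=W}e^{\tau\xi-t\psi(\xi)}\psi'(\xi)\,d\xi$$

and the *Faber filters*

$$F_\tau(\omega)=e^{i\omega\tau}+\int_0^\tau\kappa(\tau,t)e^{i\omega t}\,dt+\chi-1,\qquad\tau\ge0.$$

The *Faber transform* of the signal is

$$C^\sharp(\tau)=C(\tau)+\int_0^\tau\kappa(\tau,t)C(t)\,dt+(\chi-1)C(0)=\int F_\tau\,d\alpha. \tag{5}$$

On $[0,L]$ it is determined by the observations.

**Lemma 1.** *There are real measures $v_\omega$ on $\mathbb R$ such that, for all $\tau\ge0$,*

$$F_\tau(\omega)=\int e^{is\tau}dv_\omega(s)\qquad(\omega\in K), \tag{6}$$

$$F_\tau(\omega)=e^{\tau\zeta_\omega}+e^{-\tau\overline{\zeta_\omega}}+\int e^{is\tau}dv_\omega(s)\qquad(\omega\in B). \tag{7}$$

*In (U), $\|v_\omega\|=2$ on $K$ and $v_\omega=0$ on $B$. In (D), equation (6) is asserted on the interior of $K$, and*

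$$dv_\omega(s)=\tfrac1\pi\,d\arg\bigl(\psi(is)-i\omega\bigr).$$

*This measure has no atoms, and its variation on each of the four components of $\mathbb R\setminus\{0,\pm b\}$ is at most $1$.*

*Proof.* Put $g_t(\xi)=e^{-t(\psi(\xi)-\xi)}\psi'(\xi)$. This function is holomorphic for $|\xi|>b$ and equals $1$ at infinity. For real $\zeta>W$, Cauchy's formula gives

$$\int_0^\infty e^{-\zeta s}\kappa(t+s,t)\,ds=\frac1{2\pi i}\oint_{|\xi|=W}\frac{g_t(\xi)}{\zeta-\xi}\,d\xi=g_t(\zeta)-1.$$

For $0\le t\le\tau$ the kernel grows at most exponentially in $\tau$. For large real $\zeta$, Fubini's theorem therefore yields

$$\int_0^\infty e^{-\zeta\tau}F_\tau(\omega)\,d\tau=\int_0^\infty e^{(i\omega-\zeta)t}g_t(\zeta)\,dt+\frac{\chi-1}\zeta=\frac{\psi'(\zeta)}{\psi(\zeta)-i\omega}+\frac{\chi-1}\zeta. \tag{8}$$

It suffices to show that the right-hand sides of (6) and (7) have this Laplace transform.

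In (U), expression (8) equals $(\zeta-\zeta_+)^{-1}+(\zeta-\zeta_-)^{-1}$ with $\zeta_\pm=\frac12(i\omega\pm\sqrt{W^2-\omega^2})$. For $\omega\in K$ both points are imaginary. For $\omega\in B$ they are $\zeta_\omega$ and $-\overline{\zeta_\omega}$.

In (D), take

$$g=\log(\psi-i\omega)\quad(\omega\in\operatorname{int}K),\qquad g=\log\frac{\psi-i\omega}{(\zeta-\zeta_\omega)(\zeta+\overline{\zeta_\omega})}\quad(\omega\in B).$$

In each case $g$ is holomorphic on $\mathbb H$. Its imaginary part extends continuously to $i\mathbb R$. At zero this follows from $\psi=b\log\zeta+O(1)$. It is bounded near infinity because $\psi=\zeta+o(1)$.

The denominator in the second formula is negative on $i\mathbb R$. So in both cases the boundary values of $\operatorname{Im}g$ are $\arg(\psi(is)-i\omega)$, up to a constant. Along a ray, this argument is monotone and changes by at most $\pi$. Fact 2 now gives the required Laplace transforms. ∎

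By continuity, $|F_\tau|\le4$ on all of $K$. On $B$ we have $|F_\tau-e^{\tau\zeta_\omega}|\le5$.

We reverse time and set $h(s)=C^\sharp(L-s)$ for $0\le s\le L$, and $h(s)=0$ for $s>L$. With $A_j=a_je^{L\zeta_j}$, we obtain

$$\Bigl|h(s)-\sum_{j=1}^mA_je^{-\zeta_js}\Bigr|\le5\|\alpha\|\qquad\text{for all }s\ge0. \tag{9}$$

For $s>L$ this holds because $|A_je^{-\zeta_js}|\le|a_j|$. Thus $h$ is a sum of $m$ exponentials with large amplitudes, up to an error that does not grow with $T$.

### 2.3 The Protocol

We identify functions in the Hardy space $H^2$ of the unit disc $\mathbb D$ with their Taylor coefficients.

**Theorem A** (Adamjan, Arov, Krein [11]; see [12, Chapter 4]). *Let $\Gamma$ be a compact Hankel matrix with singular values $s_0\ge s_1\ge\cdots$. For every $m$ there is a Blaschke product $\Theta$ of degree at most $m$ such that $\|\Gamma(\Theta f)\|\le s_m\|f\|$ for all $f\in H^2$. If $s_m>0$ is simple, the zeros of $\Theta$ are the zeros in $\mathbb D$ of the corresponding right singular vector.*

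A rational function $f$ that is bounded on $\mathbb H$ can be written as $f(\zeta)=f(\infty)+\int_0^\infty e^{-\zeta s}\check f(s)\,ds$. The quantity

$$\mathcal L(f)=f(\infty)h(0)+\int_0^L\check f(s)h(s)\,ds$$

is then computable from the data. In (U) put $q=1$. In (D) put

$$q(\zeta)=\frac{W}{W+\eta\zeta}\prod_{s\in\{0,b,-b\}}\frac{\zeta-is}{\zeta-is+\eta W}.$$

In both models $|q|\le1$ on $\overline{\mathbb H}$.

> **Algorithm 1: Faber Filter Diagonalization**
>
> Input: the signal, the number $m$, and parameters $0<\Delta\le1/W$, $\epsilon>0$, $0<\eta\le1$.
>
> 1. Compute $h$ from (5).
> 2. Form the Hankel matrix $\Gamma_{il}=e^{-\epsilon\Delta(i+l)}h((i+l)\Delta)$, $i,l\ge0$. Compute the zeros $\tilde z_j$ of the Blaschke product $\Theta$ of Theorem A.
> 3. Set $\tilde\zeta_j=-\epsilon-\Delta^{-1}\operatorname{Log}\tilde z_j$ and $\tilde\omega_j=-i\psi(\tilde\zeta_j)$.
> 4. Set $\beta_j(\zeta)=(\zeta-\tilde\zeta_j)/(\zeta+\overline{\tilde\zeta_j})$ and $f_k=q\prod_{j\ne k}\beta_j^2$.
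> 5. Return $\hat\omega_k=-i\psi(\hat\zeta_k)$, where $\beta_k(\hat\zeta_k)=\mathcal L(\beta_kf_k)/\mathcal L(f_k)$.

Only a block of $\Gamma$ of size $\lfloor L/\Delta\rfloor+1$ is nonzero, so step 2 is a finite matrix problem. For $\Delta=1/W$ its size is about $4WT$. Step 5 is a Rayleigh quotient with a filter adapted to the first estimates. The proofs below show that each step is defined whenever a guarantee is asserted for its output.

## 3 A Precision Guarantee at Finite Observation Time

### 3.1 Results

Put

$$z_j=e^{-\Delta(\zeta_j+\epsilon)},\qquad\varrho_{jk}=\left|\frac{z_j-z_k}{1-\overline{z_k}z_j}\right|,\qquad d_k=\min_{j\ne k}\varrho_{jk},$$

with $d_1=1$ if $m=1$. The $z_j$ are distinct by Fact 1. Define

$$\delta_k=\frac{10\|\alpha\|}{|a_k|}\,\frac{1-|z_k|^2}{1-e^{-2\Delta\epsilon}}\,e^{-Lx_k}\prod_{j\ne k}\varrho_{jk}^{-2},\qquad r_k=\frac{8\delta_k\sinh(\Delta(x_k+\epsilon))}{\Delta}.$$

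**Theorem 2.** *Consider a signal (2) in either model, with arbitrary $m$ and $T$. Assume the resolution condition $\sum_j\delta_j/d_j\le1/6$. Then step 2 of Algorithm 1 yields exactly $m$ zeros. They can be labelled so that, for every $k$ with $r_k\le x_k/4$,*

$$|\tilde\zeta_k-\zeta_k|\le r_k\qquad\text{and}\qquad|\tilde\omega_k-\omega_k|\le2|\psi'(\zeta_k)|\,r_k.$$

To compare this with (3), take $\Delta=1/(mW)$ and $\epsilon=W/m$, and keep the frequencies in a compact subset of $B$. The identity

$$\varrho_{jk}=\left|\frac{\sinh(\Delta(\zeta_j-\zeta_k)/2)}{\sinh(\Delta(\zeta_j+\overline{\zeta_k}+2\epsilon)/2)}\right|$$

gives $\rho_{jk}/\varrho_{jk}=1+O(1/m)$. The frequency bound of Theorem 2 is then $O(m)$ times the value of (3) at $N=\|\alpha\|$. This remains true when $m$ is proportional to $WT$.

### 3.2 Derivations

Let $\phi_j(z)=(z-z_j)/(1-\overline{z_j}z)$, $\Pi=\prod_j\phi_j$ and $\Pi_k=\Pi/\phi_k$.

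**Lemma 2.** *For every $k$ we have $|\Theta(z_k)|\le\delta_k|\Pi_k(z_k)|$.*

*Proof.* The matrix $\Gamma^0_{il}=\sum_jA_jz_j^{i+l}$ has rank at most $m$. By (9) and the Hilbert–Schmidt bound,

$$s_m(\Gamma)\le\|\Gamma-\Gamma^0\|\le\frac{5\|\alpha\|}{1-e^{-2\Delta\epsilon}}.$$

Put $e_k(z)=\sqrt{1-|z_k|^2}/(1-\overline{z_k}z)$. The functions $f=\Theta e_k$ and $g=\Pi_ke_k$ have norm one, and

$$\sum_{i,l}\Gamma^0_{il}\,g_if_l=\sum_jA_jf(z_j)g(z_j)=\frac{A_k\Theta(z_k)\Pi_k(z_k)}{1-|z_k|^2}.$$

By Theorem A, the modulus of the left-hand side is at most $s_m(\Gamma)+\|\Gamma-\Gamma^0\|$. Since $|\Pi_k(z_k)|=\prod_{j\ne k}\varrho_{jk}$, the claim follows. ∎

*Proof of Theorem 2.* Write

$$\frac\Theta\Pi=g+\sum_j\frac{c_j}{\phi_j},\qquad c_j=\frac{\Theta(z_j)}{\Pi_j(z_j)}.$$

Then $g$ is holomorphic on $\overline{\mathbb D}$, and $|c_j|\le\delta_j$ by Lemma 2.

On the unit circle, $|\Theta/\Pi|=1$ and $|g-\Theta/\Pi|\le1/6$. Hence $g$ has winding number $\deg\Theta-m\le0$. As $g$ is holomorphic, it follows that $\deg\Theta=m$ and that $g$ has no zeros. The minimum principle gives $|g|\ge5/6$ on $\mathbb D$.

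Consider the discs $\{|\phi_k|\le2\delta_k\}$. We have $2\delta_k\le d_k/3$, so they are disjoint by the triangle inequality for the pseudo-hyperbolic distance. On the boundary of the $k$-th disc, the same inequality gives $|\phi_j|\ge\frac23\varrho_{jk}\ge\frac23d_j$ for $j\ne k$. There we obtain

$$\Bigl|\sum_j\frac{c_j}{\phi_j}\Bigr|\le\frac12+\frac32\cdot\frac16<|g|.$$

By Rouché's theorem, $\Theta$ has exactly one zero $\tilde z_k$ in this disc.

Since $2\delta_k\le1/3$, this implies $|\tilde z_k-z_k|\le3\delta_k(1-|z_k|^2)$, that is, $|\tilde z_k/z_k-1|\le\frac34\Delta r_k$. If $r_k\le x_k/4$, then $\Delta r_k\le1/4$ by Fact 1, and so $|\operatorname{Log}(\tilde z_k/z_k)|\le\Delta r_k$. Moreover $\Delta|\operatorname{Im}\zeta_k|+\Delta r_k<\pi$. The principal logarithm in step 3 therefore gives $|\tilde\zeta_k-\zeta_k|\le r_k$.

Finally, $\psi$ is univalent on the disc $|\zeta-\zeta_k|<x_k$. The Koebe growth theorem yields $|\tilde\omega_k-\omega_k|\le(3/4)^{-2}|\psi'(\zeta_k)|\,r_k$, and $(3/4)^{-2}<2$. ∎

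## 4 The Sharp Constant through Adapted Filters

We now fix a regular family, the parameters of the algorithm, and a bound $\|\nu\|\le N$. A quantity is called *negligible* if it is $O(e^{-\gamma T})$ for some $\gamma>0$. All estimates are uniform in the indices and in $\nu$.

By regularity, the $x_j$ are bounded away from zero. Each $|a_k|$, each $\rho_{jk}$ and each product $\prod_{j\ne k}\rho_{jk}$ is at least $e^{-o(T)}$. For fixed $\Delta$ and $\epsilon$ the ratios $\rho_{jk}/\varrho_{jk}$ are bounded, and $m=o(T)$. Hence Theorem 2 applies for large $T$ and gives

$$|\tilde\zeta_j-\zeta_j|\le e^{-Lx_j+o(T)}. \tag{10}$$

### 4.1 The Contribution of the Background

**Lemma 3.** *For $f=f_k$ and $f=\beta_kf_k$ we have*

$$\Bigl|\mathcal L(f)-\sum_jA_jf(\zeta_j)\Bigr|\le\chi N+o(1).$$

*Proof.* By (5), $\mathcal L(f)=\int G_f\,d\alpha$, where

$$G_f=f(\infty)F_L+\int_0^L\check f(t)F_{L-t}\,dt.$$

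The poles of $f$ lie in a fixed compact subset of the open left half-plane. Surround this set by a fixed contour in $\{\operatorname{Re}\xi\le-\gamma\}$, with a fixed $\gamma$ such that $0<\gamma\le\min_jx_j$. Each of the $O(m)$ factors of $f$ is bounded by a constant on the contour. Therefore

$$|\check f(t)|=\Bigl|\frac1{2\pi i}\oint f(\xi)e^{t\xi}d\xi\Bigr|\le e^{o(T)-\gamma t}.$$

Put $S(\zeta)=f(\infty)e^{L\zeta}+\int_0^L\check f(t)e^{(L-t)\zeta}dt$. For $\operatorname{Re}\zeta\ge0$,

$$|S(\zeta)-e^{L\zeta}f(\zeta)|\le\int_L^\infty|\check f(t)|\,dt,$$

which is negligible. Also $|S(-\overline{\zeta_j})|\le(1+L)e^{o(T)-\gamma L}$ is negligible. By Lemma 1 we have, up to negligible errors,

$$G_f(\omega)=J(\omega)\quad(\omega\in K),\qquad G_f(\omega_j)=e^{L\zeta_j}f(\zeta_j)+J(\omega_j),$$

where $J(\omega)=\int e^{iLs}f(is)\,dv_\omega(s)$. In (D) the first identity holds on the interior of $K$, which suffices because $G_f$ is continuous.

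Since $\sum_j|a_j|=O(1)$, it remains to prove

$$\sup_K|J|\le\chi+o(1),\qquad\max_j|J(\omega_j)|=o(1). \tag{11}$$

In (U), this follows from Lemma 1 and $|f(is)|\le1$.

In (D), fix $\varepsilon>0$. We have $|f|\le|q|$ on $i\mathbb R$, and $q$ vanishes at $0$, $\pm ib$ and $\infty$. Choose compact intervals $I_1,\dots,I_4$, one in each component of $\mathbb R\setminus\{0,\pm b\}$, such that $|q(is)|\le\varepsilon$ outside their union. The complement of the union contributes at most $4\varepsilon$ to $J$.

The segments $\psi(iI_l)$ are disjoint and compact. Choose $d>0$, independent of $T$, so that their mutual distances exceed $2d$ and their distances from all points $i\omega_j$ exceed $d$.

Suppose $i\omega$ has distance at least $d$ from $\psi(iI_l)$. On $I_l$, the measure $v_\omega$ has the density

$$\frac1\pi\operatorname{Im}\frac{\partial_s\psi(is)}{\psi(is)-i\omega}.$$

This density and its derivative are bounded independently of $\omega$. Since $|\partial_sf(is)|=O(m)$, integration by parts shows that $I_l$ contributes $O(m/L)=o(1)$.

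For $\omega=\omega_j$ this covers all four intervals. For $\omega\in\operatorname{int}K$ at most one interval remains, and it contributes at most $1$ by Lemma 1. As $\varepsilon$ was arbitrary, (11) follows. ∎

### 4.2 Proof of Theorem 1(a)

Let $f$ be as in Lemma 3. For $j\ne k$ it has a double zero at $\tilde\zeta_j$, so (10) gives

$$|A_jf(\zeta_j)|\le|a_j|e^{Lx_j}|\beta_j(\zeta_j)|^2\le e^{-Lx_j+o(T)}.$$

The sum of these terms is negligible. Put $Z=A_kf_k(\zeta_k)$ and $w=\beta_k(\zeta_k)$. Lemma 3 yields

$$\mathcal L(f_k)=Z+n_0,\qquad\mathcal L(\beta_kf_k)=wZ+n_1,\qquad|n_0|,|n_1|\le\chi N+o(1).$$

By (10), $w$ is negligible, and $|\beta_j(\zeta_k)|$ equals $\rho_{jk}$ up to a negligible relative error for $j\ne k$. Thus

$$|Z|=(1+o(1))\,|a_k|\,|q(\zeta_k)|\,e^{Lx_k}\prod_{j\ne k}\rho_{jk}^2,$$

which is exponentially large. Step 5 of the algorithm gives

$$|\beta_k(\hat\zeta_k)-\beta_k(\zeta_k)|=\left|\frac{n_1-wn_0}{Z+n_0}\right|\le\frac{\chi N+o(1)}{|Z|}.$$

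Both $\beta_k(\hat\zeta_k)$ and $\beta_k(\zeta_k)$ are negligible. On the segment between them, the derivative of $\psi\circ\beta_k^{-1}$ has modulus $(1+o(1))\,2x_k|\psi'(\zeta_k)|$. Therefore

$$|\hat\omega_k-\omega_k|\le(1+o(1))\,\mathcal E_k/|q(\zeta_k)|.$$

In (U), $q=1$. In (D), $1/|q(\zeta_k)|\le(1+\eta)(1+\eta W/x_k)^3=1+O(\eta)$. ∎

## 5 Optimality: Two Signals with the Same Observations

We return to the original observation interval $I$. Let $X$ be the space of filters

$$G(\omega)=\int_Ig(t)e^{i\omega t}dt,\qquad g\in L^1(I).$$

In (U) we restrict $X$ to the real vector space of those $G$ that are real on $\mathbb R$. Since $I$ is symmetric, their complex span contains all filters. Every $G\in X$ restricts to a function in $C_0(K)$, and we write $\|G\|_K=\sup_K|G|$.

On $\Omega$ define

$$\Phi(\omega)=e^{2T\sqrt{W^2-\omega^2}}\ \text{ in (U)},\qquad\Phi(\omega)=e^{L\zeta_\omega}\ \text{ in (D)}.$$

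In both models $\log|\Phi|$ is positive and harmonic, and $|\Phi(\omega_j)|=e^{Lx_j}$.

### 5.1 A Bound on Every Filter

We need the following classical inequalities of Bernstein–Walsh type and include their proof.

**Lemma 4.** *Let $G\in X$ with $\|G\|_K\le1$. On $\Omega$ we have $|G|\le\frac12(|\Phi|+|\Phi|^{-1})$ in (U), and $|G|\le|\Phi|$ in (D).*

*Proof.* In (D), $|G(-i\psi(\zeta))|\le\|g\|_1e^{L\max(0,\operatorname{Re}\psi(\zeta))}$ and $\operatorname{Re}\psi(\zeta)\le\operatorname{Re}\zeta+O(1)$. Hence $G/\Phi$ is bounded on $\Omega$. Its modulus is at most $1$ at all finite boundary points, and the Phragmén–Lindelöf principle applies.

In (U), let $\mathfrak g(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The function $\mathfrak g\circ G$ is continuous and subharmonic, vanishes on $K$, and is at most $2T|\operatorname{Im}\omega|+O(1)$. Since $\operatorname{Re}\sqrt{W^2-\omega^2}\ge|\operatorname{Im}\omega|$, the difference $\mathfrak g\circ G-\log|\Phi|$ is bounded above on $\Omega$. By the same principle it is nonpositive. The claim follows from $|w|\le\cosh\mathfrak g(w)$. ∎

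### 5.2 Proof of Theorem 1(b)

*Step 1: A contour.* Let $u:\Omega\to\mathbb D$ be conformal with $u(\omega_k)=0$ and $u'(\omega_k)>0$. Put $u_j=u(\omega_j)$. Then

$$|u_j|=\rho_{jk},\qquad1/u'(\omega_k)=2x_k|\psi'(\zeta_k)|.$$

The $u_j$ stay in a fixed compact subset of $\mathbb D$. In (U), symmetry shows that $u$ maps $B$ onto $(-1,1)$.

Set $R=1-(mWT)^{-1/2}$. Since $m=o(T)$, we have $R^m\to1$ and $T(1-R)\to\infty$. On $|u|=R$, Harnack's inequality gives

$$\log|\Phi|\ge\frac{1-R}{1+R}\,Lx_k\to\infty.$$

By Lemma 4, uniformly for $G\in X$,

$$|G/\Phi|\le(1+o(1))\,\|G\|_K/\chi\qquad\text{on }|u|=R. \tag{12}$$

*Step 2: Displacing the frequencies.* Fix $\theta'\in(\theta,1)$ and put $\lambda=2\chi N\theta'$. For $|w|<R$, the function $\phi_w(u)=R(u-w)/(R^2-\bar wu)$ has modulus one on $|u|=R$. Define

$$c_j=\lim_{u\to u_j}(u-u_j)^2\,\frac\lambda R\prod_i\phi_{u_i}(u)^{-2},\qquad u_j'=u_j-\frac{c_j}{a_j\Phi(\omega_j)},\qquad\omega_j'=u^{-1}(u_j').$$

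The Schwarz–Pick lemma gives $|\phi_{u_i}(u_j)|\ge\rho_{ij}$, so $0<|c_j|\le e^{o(T)}$. All displacements are therefore nonzero and negligible, while the gaps between the $u_j$ are at least $e^{-o(T)}$.

For large $T$ the $2m$ points $\omega_j,\omega_j'$ are thus distinct. They lie in $B$: in (U) all the quantities above are real, and in (D) the $\operatorname{Im}\omega_j$ are bounded away from zero.

Since $u_k=0$, we have $|c_k|=\lambda R^{2m-1}\prod_{j\ne k}\rho_{jk}^{-2}$. Consequently, for large $T$,

$$|\omega_k'-\omega_k|=(2\theta'+o(1))\,\mathcal E_k\ge2\theta\,\mathcal E_k. \tag{13}$$

*Step 3: A functional of small norm.* Regard $G$ and $\Phi$ as functions of $u$, and put

$$\ell(G)=\frac1{2\pi i}\oint_{|u|=R}\frac{G}{\Phi}\,Q\,du,\qquad Q=\frac\lambda R\prod_j\frac1{\phi_{u_j}\phi_{u_j'}}.$$

By (12), the norm of $\ell$ with respect to $\|\cdot\|_K$ is at most $2N\theta'+o(1)$.

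Up to negligible relative errors, the residues of $Q$ at $u_j$ and $u_j'$ are

$$\pm\frac{c_j}{u_j-u_j'}=\pm a_j\Phi(\omega_j).$$

Indeed, each of the $O(m)$ factors involved changes by a negligible relative amount when primed points are replaced by unprimed ones. Likewise, $\Phi(\omega_j')/\Phi(\omega_j)-1$ is negligible. The residue theorem gives

$$\ell(G)=\sum_ja_j^{(1)}G(\omega_j)-\sum_ja_j^{(2)}G(\omega_j'),$$

where $a_j^{(1)}/a_j-1$ and $a_j^{(2)}/a_j-1$ are negligible. In (U) these amplitudes are real, and hence positive.

*Step 4: The backgrounds.* By the Hahn–Banach and Riesz theorems, there is a measure $\sigma$ on $K$ with $\ell(G)=\int G\,d\sigma$ on $X$ and $\|\sigma\|=\|\ell\|$. In (U) it is real. Since $g\in L^1(I)$ is arbitrary and Fourier transforms of finite measures are continuous,

$$\sum_ja_j^{(1)}e^{i\omega_jt}-\sum_ja_j^{(2)}e^{i\omega_j't}=\int_Ke^{i\omega t}d\sigma(\omega)\qquad(t\in I). \tag{14}$$

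In (D), give the first signal the background $-\sigma/2$ and the second the background $\sigma/2$. For large $T$ both have total variation at most $N$.

In (U), use the Jordan decomposition $\sigma=\sigma^+-\sigma^-$. Give the first signal the background $\sigma^-$ and the second the background $\sigma^+$. Equation (14) at $t=0$ shows that $\sigma(K)$ is negligible. Hence $\|\sigma^\pm\|\le N\theta'+o(1)\le N$.

In both models, (14) says that the two signals agree on $I$.

*Step 5: Discreteness in (U).* Choose $G_n\in X$ with $\|G_n\|_K\le1$ and $\ell(G_n)\to\|\sigma\|$. By Lemma 4 and Montel's theorem, a subsequence converges locally uniformly to an entire function $G$. Dominated convergence gives $\int G\,d\sigma=\|\sigma\|$. Thus $\sigma$ is carried by $\{G=\pm1\}$, which has no finite accumulation point unless $G$ is constant.

Suppose $G$ were constant for arbitrarily large $T$. Then $\|\sigma\|\le|\sigma(K)|$ would be negligible. Part (a), with $\theta N/2$ in place of $N$, would apply to both signals. They give the same output, with the same labels because the gaps are at least $e^{-o(T)}$. This would imply $|\omega_k'-\omega_k|\le(\theta+o(1))\mathcal E_k$, contrary to (13). ∎

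## 6 Discussion

### 6.1 Comparison with Prolate Filter Diagonalization

**Proposition 1.** *Consider a signal in (U) with positive amplitudes and a positive background. Let $M\ge m$ be such that the denominator of (1) is positive. Then, for all $j$ and $k$,*

$$\Lambda_k\ge\frac{\int|\omega-\omega_k|\,d\nu}{a_j}\;e^{-2T\sqrt{W^2-\omega_j^2}}.$$

*Proof.* The in-band frequencies other than $\omega_j$ contribute a matrix of rank at most $m-1$ to $\mathbf V_M^2$. The remainder is positive semidefinite, so its trace bounds the $m$-th largest eigenvalue:

$$\lambda_m(\mathbf V_M^2)\le a_j\sum_l|P_l(\omega_j)|^2+\tilde\varepsilon_MC(0).$$

Each $|P_l|^2$ is the restriction to $\mathbb R$ of an element of $X$. By Lemma 4, the sum is at most $\tilde\varepsilon_M\Phi(\omega_j)$. Insert this into (1). ∎

Fix the in-band frequencies and amplitudes, and let $\|\nu\|=N$. The integral in Proposition 1 is at least $(W-|\omega_k|)N$, and it may be infinite. So $\Lambda_k/\mathcal E_k$ grows exponentially in $T$ whenever $|\omega_k|<\max_j|\omega_j|$, however $M$ is chosen.

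Even for a single central frequency, the prolate filter itself loses a factor of order $WT$. Take $m=M=1$, $\omega_1=0$, and one background line of weight $N$ at the band edge $W$. PFD returns

$$\frac{NW|P_0(W)|^2}{a_1|P_0(0)|^2+N|P_0(W)|^2}.$$

Slepian's asymptotics [19] give $|P_0(W)/P_0(0)|^2\sim4\pi WTe^{-2WT}$. The actual error is therefore asymptotic to $\pi WT\,\mathcal E_1$.

### 6.2 Limitations

Like the theorem in [3], our results assume exact data in continuous time and the correct number $m$. The kernel $\kappa$ can be exponentially large, and we claim no robustness against measurement errors. The bounds are stated in terms of the true in-band parameters.

Optimality refers to the worst background of a given total variation. In (U), the lower bound is proved for positive amplitudes. It shows that (4) cannot be improved as a function of the frequencies and the $|a_j|$, but it does not assert sharpness for each choice of phases. When $m$ is proportional to $WT$, we have only Theorem 2 and no matching lower bound.

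### 6.3 Conclusion and Outlook

For regular families, the attainable precision is determined by the conformal geometry of the region that the background leaves free. The observation time contributes the factor $e^{-Lx_k}$, and every other frequency in the band costs a factor $\rho_{jk}^{-2}$. Faber Filter Diagonalization reaches this precision asymptotically, in the damped model up to a factor arbitrarily close to one. A discretization that keeps the constant, and the exact constant at positive spectral density, are left open.
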